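\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tod}{\stackrel{D}{\rightarrow}}
\newcommand{\topr}{\stackrel{p}{\rightarrow}}

\begin{document}

\title{Diagnostic Tests for Non-causal Time Series with Infinite Variance at Every Level of Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Wu and Fisher showed that the residual autocorrelations of a non-causal stable autoregression, fitted by maximum likelihood, are asymptotically normal once fixed proportions of the residuals are trimmed. We determine how much trimming this conclusion requires. For non-causal, non-invertible ARMA models with Pareto-type tails of index $\alpha<2$, it holds if and only if the number of trimmed residuals is of larger order than $\sqrt n$. Any estimator meeting an explicit rate condition may be used, and that condition is sharp. For fixed proportions, a bounded density and a logarithmic moment replace the tail assumption. At the threshold the limit is infinitely divisible, and below it a stable limit appears. A permutation test has the correct asymptotic level uniformly over all these regimes, including no trimming. For $1<\alpha<2$ it detects alternatives that the fixed-proportion test misses.
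\end{abstract}

\section{Introduction}

Autoregressions with infinite variance are used for series in which long quiet stretches are interrupted by very large values. Examples include trading volumes (Andrews et al.\ 2009) and prices subject to speculative bubbles (Fries and Zako\"ian 2019). Both applications call for autoregressive roots inside the unit circle. The observation at time $t$ then depends on future innovations, and the residuals of a fitted model inherit this dependence.

Several diagnostic tools are available. Ordinary sample autocorrelations have non-normal limits (Davis and Resnick 1986). Tests based on them were developed by Lin and McLeod (2008) for causal models and by Fries and Zako\"ian (2019) for non-causal ones. Bouhaddioui and Ghoudi (2012) used residual ranks, and Nyholm (2017) treated non-invertible models. Gourieroux and Jasiak (2023) and Jasiak and Manafi Neyazi (2023) used autocovariances of nonlinear transformations of the residuals. The work closest to ours is that of Lee and Ng (2010), who set fixed proportions of the smallest and largest residuals to zero and obtained a chi-square portmanteau test. Cui, Wu and Fisher (2012, Theorem 1) proved the underlying central limit theorem for non-causal stable autoregressions fitted by maximum likelihood.

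Fixed-proportion trimming discards the most informative observations, so one would like to trim less. Vanishing proportions have been used for moment tests by Hill and Aguilar (2013), for estimation by Wu and Cui (2018), and for CUSUM statistics by Berkes et al.\ (2011). For sums of independent truncated variables, Chakrabarty and Samorodnitsky (2012) found normal, intermediate and stable regimes. There the normal regime begins as soon as the expected number of truncated terms diverges.

We show that residual autocorrelations require much more. If $r$ residuals are trimmed, the variance is carried by about $r$ observations comparable in size to the cut-offs. Only about $r^2/n$ pairs of these occur at a given lag, and the central limit theorem holds exactly when this number diverges. We also find the accuracy required of the estimator, the limits in the remaining regimes, and a calibration valid in all of them. To our knowledge these results are new for causal models as well.

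The general plan of comparing trimmed residuals with trimmed innovations is due to Lee and Ng (2010). We carry out the comparison by a pairing argument and a rearrangement bound, which make it uniform over all orderings of the sample. Permutation tests for serial correlation go back to Wald and Wolfowitz (1943). General central limit theorems for them are in Haeusler et al.\ (2000), and Berkes et al.\ (2011) combine permutation with trimming.

Section 2 states the limit theorems and the tests. Section 3 relates them to published simulations. The proofs are in the Appendix.

\section{Theoretical Results}

\subsection{Preliminaries}

Let $\{Z_t\}$ be i.i.d.\ copies of a variable $Z$. Throughout, $Z$ has a bounded density $f$ and $E\log(1+|Z|)<\infty$. Let $Y_t=\sum_{j\in\mathbb Z}\psi_jZ_{t-j}$ be the stationary solution of
\begin{equation}\label{model}
\phi(B)Y_t=\theta(B)Z_t ,
\end{equation}
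where $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$ have no zeros on $|z|=1$. Write $\vartheta$ for the vector of coefficients and $\hat\vartheta$ for an estimator based on $Y_{1-p},\dots,Y_n$. With $\hat\phi(z)/\hat\theta(z)=\sum_j\hat\chi_jz^j$ on $|z|=1$, the residuals are
\[
\hat Z_t=\sum_{j=1-p}^n\hat\chi_{t-j}Y_j,\qquad 1\le t\le n.
\]
For $q=0$ they are $\hat\phi(B)Y_t$.

Let $\ell=\ell_n$ and $u=u_n$ be non-negative integers and put $r=\ell+u+1$. Set $\hat\tau_t=0$ if $\hat Z_t$ is among the $\ell$ smallest or the $u$ largest residuals, and $\hat\tau_t=\hat Z_t$ otherwise. Ties are broken by the time index. For $x\in\mathbb R^n$ define
\[
T_k(x)=\sum_{t=k+1}^nx_tx_{t-k},\qquad
N_k(x)=T_k(x)-\frac1{n-k}\sum_{t=k+1}^nx_t\sum_{t=k+1}^nx_{t-k}.
\]
The trimmed residual autocorrelations are $\hat\rho_k=N_k(\hat\tau)/N_0(\hat\tau)$. We write $\hat{\pmb\rho}_{(m)}=(\hat\rho_1,\dots,\hat\rho_m)^T$, where $m$ is fixed. Let
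\[
\omega(\delta)=E\log(1+\delta|Z|).
\]
We use the following conditions.
\begin{itemize}
\item[(T)] For some $\epsilon_0>0$, $\ell+u\le(1-\epsilon_0)n$ and $\epsilon_0\le(\ell+1)/(u+1)\le1/\epsilon_0$.
\item[(E)] $\hat\vartheta-\vartheta=O_p(\delta_n)$ for positive constants $\delta_n$ with $\sqrt n\,\omega(\delta_n)\to0$.
\item[(A)] For some $0<\alpha<2$ and $c_+,c_->0$, we have $x^\alpha P(\pm Z>x)\to c_\pm$ as $x\to\infty$, and $f(x)\le C(1+|x|)^{-1-\alpha}$.
\end{itemize}
Since $\omega(\delta)=\int_0^\infty\delta(1+\delta x)^{-1}P(|Z|>x)\,dx$, condition (A) gives
\begin{equation}\label{omega}
\omega(\delta)\asymp\delta\Big(1+\int_1^{1/\delta}x^{-\alpha}dx\Big),\qquad\delta\to0.
\end{equation}
In that case (E) reads $\delta_n=o(n^{-1/2})$ for $\alpha>1$, $\delta_n=o(n^{-1/2}/\log n)$ for $\alpha=1$, and $\delta_n=o(n^{-1/(2\alpha)})$ for $\alpha<1$. The rate $\delta_n=n^{-1/\alpha}$ always qualifies.

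\begin{theorem}\label{main}
Let (\ref{model}), (T) and (E) hold.
\begin{itemize}
\item[(a)] If $\liminf r/n>0$, then
\begin{equation}\label{clt}
\sqrt n\,\hat{\pmb\rho}_{(m)}\tod N(0,\mathbf I_m).
\end{equation}
\item[(b)] Under (A), the convergence (\ref{clt}) holds if and only if $r/\sqrt n\to\infty$.
\end{itemize}
Both statements also hold for the partial autocorrelations.
\end{theorem}

Andrews et al.\ (2009, Theorem 3.2) show that their maximum likelihood estimator is $n^{1/\alpha}$-consistent for autoregressions with stable noise of exponent $\alpha<2$ and skewness $|\beta|<1$. These laws satisfy (A). Theorems 1 and 2 of Cui, Wu and Fisher (2012) are therefore the special case with $q=0$, stable noise, this estimator and fixed proportions.

The next result shows that $o(1)$ cannot be replaced by $O(1)$ in (E).

\begin{theorem}\label{sharp}
Let $Z$ be stable with $0<\alpha<2$ and $|\beta|<1$, where $\beta\ne0$ if $\alpha=1$. There are fixed trimming proportions, a correctly specified AR(1) model, and an estimator with $|\hat\phi_1-\phi_1|=\delta_n$ and $\sqrt n\,\omega(\delta_n)$ constant, for which (\ref{clt}) fails.
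\end{theorem}

For lighter trimming, let $\Pi$ be the measure with density $\alpha c_+x^{-1-\alpha}$ for $x>0$ and $\alpha c_-|x|^{-1-\alpha}$ for $x<0$. For a L\'evy measure $\nu$, let $\mathcal L_\nu$ be the law with log characteristic function $\int\{e^{itx}-1-itxI(|x|\le1)\}\,\nu(dx)$.

\begin{theorem}\label{light}
Let (\ref{model}), (T), (E) and (A) hold.
\begin{itemize}
\item[(a)] Suppose $\ell/\sqrt n\to\lambda_-$ and $u/\sqrt n\to\lambda_+$, with $0<\lambda_\pm<\infty$. Let $\Pi_*$ be the restriction of $\Pi$ to $[-(c_-/\lambda_-)^{1/\alpha},(c_+/\lambda_+)^{1/\alpha}]$ and $v=\int x^2\,\Pi_*(dx)$. Then $\sqrt n\,\hat{\pmb\rho}_{(m)}\tod(\xi_1,\dots,\xi_m)^T$, where the $\xi_k$ are i.i.d.\ and
\[
\log Ee^{it\xi_1}=\iint\big(e^{itxy/v}-1-itxy/v\big)\,\Pi_*(dx)\Pi_*(dy).
\]
This law has mean zero, variance one and fourth cumulant $K_4=(\int x^4d\Pi_*)^2/v^4>0$.
\item[(b)] Suppose $r/\sqrt n\to0$. Then $\sqrt n\,\hat{\pmb\rho}_{(m)}\topr0$. If moreover $\hat\vartheta-\vartheta=O_p(n^{-1/\alpha})$, then with $s_n=\{n\log(n/r^2)\}^{1/\alpha}$ and suitable constants $\kappa_n$,
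\[
\big(T_k(\hat\tau)/s_n-\kappa_n\big)_{1\le k\le m}\tod(S_k)_{1\le k\le m}.
\]
The $S_k$ are i.i.d.\ with the $\alpha$-stable law $\mathcal L_\nu$ given by
\begin{equation}\label{nu}
\nu(x,\infty)=(c_+^2+c_-^2)x^{-\alpha},\qquad\nu(-\infty,-x)=2c_+c_-x^{-\alpha},\qquad x>0.
\end{equation}
For $\alpha>1$ we also have $N_0(\hat\tau)\hat{\pmb\rho}_{(m)}/s_n\tod(S_k-ES_k)_{1\le k\le m}$.
\end{itemize}
\end{theorem}

With no trimming and no estimation, the stable limit in (b) is that of Davis and Resnick (1986).

\subsection{Goodness-of-fit testing}

Consider the statistics
\[
Q(\hat\tau)=n\sum_{k=1}^mw_{n,k}\hat\rho_k^2,\qquad w_{n,k}\to w_k\in(0,\infty).
\]
The weights $w_{n,k}=(n+2)/(n-k)$ give the Ljung and Box (1978) statistic $Q_{\ell b}$. The weighted statistic of Fisher and Gallagher (2012) is also of this form.

Under (T), (E) and (A), $Q_{\ell b}\tod\chi^2_m$ if and only if $r/\sqrt n\to\infty$. Indeed, its limit has variance $m(2+K_4)>2m$ in Theorem \ref{light}(a) and is zero in Theorem \ref{light}(b).

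One can avoid choosing among these limits. For a permutation $\pi$ of $\{1,\dots,n\}$ write $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$, and define the $p$-value
\[
\hat P=\frac1{n!}\,\#\{\pi:Q(\hat\tau^\pi)\ge Q(\hat\tau)\}.
\]
It requires neither refitting the model nor estimating $\alpha$ or $c_\pm$.

\begin{theorem}\label{perm}
Let (\ref{model}) and (A) hold, and let $\hat\vartheta-\vartheta=O_p(n^{-1/\alpha})$. Then
\[
\max_{(\ell,u)}\ \sup_{0\le x\le1}\big|P(\hat P\le x)-x\big|\to0,
\]
where the maximum is over all pairs satisfying (T) with a given $\epsilon_0$, including $\ell=u=0$.
\end{theorem}

Leaving the normal regime improves the order of the detectable alternatives.

\begin{theorem}\label{power}
Let (T) and (A) hold with $1<\alpha<2$. Suppose $Y_t=Z_t+\delta_nZ_{t-1}$ with $0<\delta_n=o(n^{-1/2})$, and that white noise is fitted, so $\hat Z_t=Y_t$.
\begin{itemize}
\item[(a)] If $r/\sqrt n\to\infty$, then $Q_{\ell b}\tod\chi_m^2$. The limiting power of the chi-square test equals its level.
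\item[(b)] If $r/\sqrt n\to0$ and $\delta_n\big/\big[r^{2/\alpha-1}\{n^{-1}\log(n/r^2)\}^{1/\alpha}\big]\to\infty$, then $\hat P\topr0$.
\end{itemize}
\end{theorem}

For bounded $r$, the condition on $\delta_n$ in (b) is $\delta_n(n/\log n)^{1/\alpha}\to\infty$.

\section{Comparison with Simulation Studies}

We report no new simulations. Cui, Wu and Fisher (2012, Table 1) used $n=500$ and trimmed about five residuals from each tail, which corresponds to $\lambda_\pm=\lambda=5/\sqrt{500}$. With $h=(c_+/c_-)^{2/\alpha}$, Theorem \ref{light}(a) gives
\[
K_4=\frac{(2-\alpha)^4}{\lambda^2\alpha^2(4-\alpha)^2}\cdot\frac{(1+h^2)^2}{(1+h)^4}.
\]
For stable laws $c_+/c_-=(1+\beta)/(1-\beta)$. The table sets $K_4$ beside their empirical sizes of $Q_{\ell b}$ for $m=5$.

\begin{center}
\begin{tabular}{ll|cccc}
\hline
&&$\alpha=1.8$&$\alpha=1.5$&$\alpha=1.2$&$\alpha=0.8$\\
\hline
$\beta=0$&$K_4$&0.0005&0.022&0.18&1.58\\
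&size&0.042&0.032&0.059&0.088\\
\hline
$\beta=0.5$&$K_4$&0.0009&0.043&0.42&4.98\\
&size&0.045&0.048&0.066&0.099\\
\hline
\end{tabular}
\end{center}

Over-rejection appears where $K_4$ ceases to be small. The comparison is only suggestive. Five is a small count, and their rank tests also over-reject at $\alpha=0.8$, so trimming is unlikely to be the only cause.

\section{Appendix}

By passing to subsequences, we may assume that we are in one of two cases.
\begin{itemize}
\item The \emph{proportional case}: $\liminf r/n>0$. We put $b=1$ and do not use (A).
\item The \emph{vanishing case}: $r/n\to0$ and (A) holds. We put $b=(n/r)^{1/\alpha}$.
\end{itemize}
We may also assume that $r/\sqrt n\to\infty$ (the \emph{normal regime}), that the hypothesis of Theorem \ref{light}(a) holds (the \emph{critical regime}), or that $r/\sqrt n\to0$ (the \emph{stable regime}). Constants $C$ do not depend on $n$, and $n$ is large. The Euclidean norm is $\|\cdot\|$, and $\|x\|_1=\sum|x_t|$.

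Let $\tau$ be obtained from $Z_1,\dots,Z_n$ by the rule that defines $\hat\tau$. Let $\mathcal O$ be the $\sigma$-field of the order statistics $Z_{(1)}<\dots<Z_{(n)}$. Given $\mathcal O$, the sample is in uniformly random order. Choose $q^L,q^U$ with $P(Z\le q^L)=(\ell+1)/n$ and $P(Z\ge q^U)=(u+1)/n$, and put
\[
X_t=Z_tI(q^L<Z_t<q^U),\qquad\mu=EX_1,\qquad\sigma^2=\mathrm{Var}\,X_1.
\]
Then
\begin{equation}\label{F1}
|X_t|\le Cb,\qquad n\sigma^2\asymp nEX_1^2\asymp rb^2 .
\end{equation}
In the proportional case this holds because $P(X_1=0)$ and $P(|X_1|>c)$ are bounded below for a small $c>0$. In the vanishing case $q^U\asymp-q^L\asymp b$ and $EX_1^2\asymp b^{2-\alpha}\to\infty$. Also $|\mu|\le R+\{P(|Z|>R)EX_1^2\}^{1/2}$ for every $R$, so $\mu=o(\sigma)$ in that case.

We also have
\begin{equation}\label{F2}
\max_t|\tau_t|=O_p(b),\qquad\#\{t:\tau_t\ne X_t\}=O_p(\sqrt r).
\end{equation}
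The first bound is Markov's inequality for the number of $|Z_t|$ above a large multiple of $b$. The second holds because the count is at most $|\#\{t:Z_t\le q^L\}-\ell|+|\#\{t:Z_t\ge q^U\}-u|$. In the vanishing case, Chebyshev's inequality for the numbers of $Z_t$ beyond $\pm b/L$ gives
\begin{equation}\label{F3}
\lim_{L\to\infty}\liminf_nP\big(Z_{(n-u)}\ge b/L,\ Z_{(\ell+1)}\le-b/L\big)=1.
\end{equation}

Proposition \ref{P1} removes the effect of estimation. Propositions \ref{P2} and \ref{P3} treat the innovations.

\begin{proposition}\label{P1}
Assume (T) and (E). There is $\hat a_0=1+O_p(\delta_n)$ with the following property. Put $\tilde\tau=\hat\tau/\hat a_0$, $e_t=\tilde\tau_t-\tau_t$, $H_t=|\tilde\tau_t|+|\tau_t|$ and $\Delta_n=\max_\pi\sum_t|e_t|H_{\pi(t)}$. Then:
\begin{itemize}
\item[(i)] $\Delta_n=O_p\{rb^2\omega(\delta_n)+b\}=o_p(rb^2/\sqrt n)$.
\item[(ii)] If $r=O(\sqrt n)$, the same indices are trimmed in $\hat\tau$ and $\tau$ with probability tending to one. If also $\delta_n=n^{-1/\alpha}$, then $\Delta_n=O_p(n^{1/\alpha})$.
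\item[(iii)] For all $\pi$ and $0\le k\le n/2$, $|T_k(\tilde\tau^\pi)-T_k(\tau^\pi)|\le2\Delta_n$ and $|N_k(\tilde\tau^\pi)-N_k(\tau^\pi)|\le4\Delta_n$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\delta=\delta_n$.

\emph{Step 1: the residuals.} Choose $\varrho\in(0,1)$ so that $\phi\theta$ has no zeros in $\varrho\le|z|\le1/\varrho$. Expand $\hat\phi\theta/(\hat\theta\phi)=\sum_j\hat a_jz^j$ on this annulus. Cauchy's estimates give, uniformly in $j$,
\[
|\hat a_j-I(j=0)|\le O_p(\delta)\varrho^{|j|},\qquad|\hat\chi_j|\le O_p(1)\varrho^{|j|}.
\]
By the logarithmic moment, the series $\sum_j\varrho^{|j|}|Z_j|$ and $\sum_j\varrho^{|j|}|Y_j|$ converge almost surely. By stationarity, $\hat Z_t$ therefore differs from $\sum_j\hat\chi_jY_{t-j}=\sum_j\hat a_jZ_{t-j}$ by at most $O_p(1)(\varrho^t+\varrho^{n-t})$, uniformly in $t$.

Put $\tilde Z_t=\hat Z_t/\hat a_0$ and fix $\epsilon>0$. For a large $K$, with probability at least $1-\epsilon$, we have $\hat a_0>0$ and, for all $t\le n$,
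\begin{equation}\label{dt}
|\tilde Z_t-Z_t|\le d_t:=K\delta W_t+\eta_t,\qquad W_t=\sum_{j\ne0}\varrho^{|j|}|Z_{t-j}|,\quad\eta_t=K(\varrho^t+\varrho^{n-t}).
\end{equation}
The purpose of dividing by $\hat a_0$ is that $d_t$ is independent of $Z_t$, even for a non-causal model. Note that $\sum_t\eta_t\le C$. Moreover
\begin{equation}\label{W}
E\min(1,K\delta W_t)\le C\omega(\delta),\qquad\text{and under (A)}\quad P(W_t>x)\le Cx^{-\alpha}.
\end{equation}
The first bound follows from $\sum_{j\ge1}\min(1,x\varrho^j)\le C\log(1+x)$. The second is a union bound over the events $\{|Z_{t-j}|>cx\varrho^{-|j|/2}\}$, with $c$ small.

For large $L$, the expected number of $t$ with $|Z_t|+d_t>Lb$ is at most $\epsilon\{\min(\ell,u)+1\}$. If there are at most $\min(\ell,u)$ such $t$ and (\ref{dt}) holds, every $Z_t$ or $\tilde Z_t$ outside $[-Lb,Lb]$ is trimmed. So there is an event $\mathcal G$ of probability at least $1-3\epsilon$ on which $\hat a_0>0$, (\ref{dt}) holds, all $|\tau_t|,|\tilde\tau_t|\le Lb$, and, in the vanishing case, the event in (\ref{F3}) occurs. From here on $C$ may depend on $K$ and $L$.

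\emph{Step 2: indices trimmed in only one sequence.} Let $D$ be the number of these indices. We claim that
\begin{equation}\label{cross}
E(D\,I_{\mathcal G})\le C\{r\omega(\delta)+1/b\}.
\end{equation}
The two tails are treated alike, so consider the upper one, with $u\ge1$. Let $U$ and $\tilde U$ index the $u$ largest $Z_t$ and $\tilde Z_t$. Let $M_t$ be the $u$-th largest of $\{Z_j:1\le j\le n,\ j\ne t\}$.

The sets $\tilde U\setminus U$ and $U\setminus\tilde U$ have equal size, so we can pair each $t$ in the first with some $t'$ in the second. Then $\tilde Z_t\ge\tilde Z_{t'}$, and hence $0<Z_{t'}-Z_t\le d_t+d_{t'}$. Both $M_t=Z_{(n-u+1)}$ and $M_{t'}=Z_{(n-u)}$ lie in $[Z_t,Z_{t'}]$. The member $j$ of the pair with the larger $d_j$ therefore satisfies $|Z_j-M_j|\le2d_j$. Thus, on $\mathcal G$,
\[
|U\triangle\tilde U|\le2\,\#\{t:|Z_t-M_t|\le2d_t\}.
\]
Now $(M_t,d_t)$ is independent of $Z_t$. In the proportional case the bounded density gives $P(|Z_t-M_t|\le2d_t)\le CE\min(1,d_t)$, and (\ref{cross}) follows from (\ref{W}).

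In the vanishing case, $M_t\ge b/L$ on $\mathcal G$, and $f\le Cb^{-1-\alpha}$ on $[b/(2L),\infty)$. Hence
\begin{align*}
P(|Z_t-M_t|\le2d_t,\ M_t\ge b/L)&\le Cb^{-\alpha}E\min(1,d_t/b)+P\{d_t>b/(4L)\}\\
&\le Cb^{-\alpha}\{\omega(\delta)+\eta_t/b+\delta^\alpha\}.
\end{align*}
Since $nb^{-\alpha}=r$, and $\delta^\alpha\le C\omega(\delta)$ by (\ref{omega}), summing over $t$ gives (\ref{cross}).

\emph{Step 3: the other indices.} Put $x_t=\min(K\delta W_t,2Lb)$ and $y_t=\min(2|Z_t|+d_t,2Lb)$. On $\mathcal G$ we have $H_t\le y_t$ for all $t$, and $|e_t|\le x_t+\eta_t$ except at the $D$ indices of Step 2. So, on $\mathcal G$,
\[
\Delta_n\le\max_\pi\sum_tx_ty_{\pi(t)}+Cb+Cb^2D.
\]
In the proportional case the maximum has expectation at most $Cn\omega(\delta)$, by (\ref{W}). In the vanishing case, for every $\pi$,
\[
\sum_tx_ty_{\pi(t)}\le\int_0^{2Lb}\!\!\int_0^{2Lb}\min\big(\#\{t:x_t>x\},\#\{t:y_t>y\}\big)\,dx\,dy .
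\]
The two counts have means at most $Cn(x/\delta)^{-\alpha}$ and $Cny^{-\alpha}$. After rescaling, the right side has expectation at most
\[
Cnb^{2-\alpha}\delta\int_0^{1/\delta}\!\!\int_0^1\max(x,y)^{-\alpha}\,dy\,dx
=Crb^2\delta\Big(\frac2{2-\alpha}+\int_1^{1/\delta}x^{-\alpha}dx\Big)\le Crb^2\omega(\delta).
\]
With (\ref{cross}) this proves the first bound in (i). The second follows from (E) and $rb/\sqrt n\to\infty$. In the vanishing case the latter holds because $rb\ge\min(n,n^{1/\alpha})$.

\emph{Step 4: parts (ii) and (iii).} If $r=O(\sqrt n)$, the right side of (\ref{cross}) tends to zero. As $\epsilon$ is arbitrary, $P(D=0)\to1$. On $\mathcal G\cap\{D=0\}$ we have $|e_t|\le d_t$ for all $t$. Truncation at a large multiple of $n^{1/\alpha}$ and the tail bounds show that $\sum_{t=1}^n(Z_t^2+W_t^2)=O_p(n^{2/\alpha})$. For $\delta=n^{-1/\alpha}$ we get $\|e\|=O_p(1)$ and $\|H\|=O_p(n^{1/\alpha})$. Since $\Delta_n\le\|e\|\|H\|$, (ii) follows.

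The bound for $T_k$ in (iii) holds because a shift by $k$ extends to a permutation. The products of sums in $N_k$ differ by at most $\|e\|_1\|H\|_1$. This is at most $n\Delta_n$, because the average of $\sum_t|e_t|H_{\pi(t)}$ over $\pi$ equals $\|e\|_1\|H\|_1/n$.
\end{proof}

The next proof uses the differential equation method of Tikhomirov (1980).

\begin{proposition}\label{P2}
For each $n$ let $X_1,\dots,X_n$ be i.i.d., and let $\zeta_{\{i,j\}}=h_n(X_i,X_j)$ with $h_n$ symmetric. Write $\zeta=\zeta_{\{1,2\}}$ and $\zeta'=\zeta_{\{1,3\}}$. Suppose that $E\zeta=0$, $nE\zeta^2=O(1)$ and $nE(e^{it\zeta}-1)\to\Psi(t)$ for all $t$. Suppose also that either
\[
\text{(a) } nE|\zeta\zeta'|\to0,\qquad\text{or}\qquad\text{(b) } E\zeta\zeta'=0\ \text{ and }\ nE|\zeta|^3\to0.
\]
Let $\mathcal E_1,\dots,\mathcal E_d$ be sets of pairs, with $d$ fixed and each index in at most two pairs of each set. If $|\mathcal E_j|/n\to1$ and $|\mathcal E_i\cap\mathcal E_j|=o(n)$ for $i\ne j$, then the sums $\sum_{a\in\mathcal E_j}\zeta_a$ converge jointly to independent variables with characteristic function $e^\Psi$.
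\end{proposition}

\begin{proof}
Each pair meets a bounded number of others. Deleting $o(n)$ pairs thus changes the sums by terms of variance $o(1)$, so we may take the sets to be disjoint. Fix $t_1,\dots,t_d$. Put $\gamma_a=t_j\zeta_a$ for $a\in\mathcal E_j$, and $\Gamma=\sum_a\gamma_a$. Let $U_a$ be the sum of the $\gamma_{a'}$ over the other pairs $a'$ that meet $a$. Then $\Gamma_a=\Gamma-\gamma_a-U_a$ is independent of $\gamma_a$.

For $0\le z\le1$ let $\varphi(z)=Ee^{iz\Gamma}$ and $\Psi_n(z)=\sum_aE(e^{iz\gamma_a}-1)$. Then
\[
\varphi'(z)=i\sum_aE(\gamma_ae^{iz\gamma_a})\,Ee^{iz\Gamma_a}+i\sum_aR_a,\qquad
R_a=E\{\gamma_ae^{iz\gamma_a}(e^{izU_a}-1)e^{iz\Gamma_a}\}.
\]
Here $\sum_a|E\gamma_ae^{iz\gamma_a}|\le\sum_aE\gamma_a^2=O(1)$ and $|Ee^{iz\Gamma_a}-\varphi(z)|\le CE|\zeta|\to0$.

Under (a), $|R_a|\le CE|\zeta\zeta'|$. Under (b), obtain $\Gamma_a'$ from $\Gamma_a$ by removing the boundedly many terms whose pairs meet a pair occurring in $U_a$. Then $\Gamma'_a$ is independent of $(\gamma_a,U_a)$. Taylor's formula and H\"older's inequality give
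\[
R_a=izE(\gamma_aU_a)\,Ee^{iz\Gamma_a'}+O(E|\zeta|^3)=O(E|\zeta|^3).
\]
In both cases $\varphi'=\Psi_n'\varphi+o(1)$ uniformly in $z$. As $\Psi_n$ is uniformly bounded, integrating $(\varphi e^{-\Psi_n})'$ gives $\varphi(1)=e^{\Psi_n(1)}+o(1)\to\prod_je^{\Psi(t_j)}$. The sums have bounded variances and are therefore tight.
\end{proof}

We now attach a scale $s$ and a law $\mathcal L$ to each regime.
\begin{itemize}
\item Normal: $s=\sqrt n\,\sigma^2$ and $\mathcal L=N(0,1)$.
\item Critical: $s=n^{1/\alpha}$ and $\mathcal L=\mathcal L_\nu$, where $\nu$ is the image of $\Pi_*\otimes\Pi_*$ under $(x,y)\mapsto xy$.
\item Stable: $s=(n\Lambda)^{1/\alpha}$ with $\Lambda=\log(n/r^2)$, and $\mathcal L=\mathcal L_\nu$ with $\nu$ as in (\ref{nu}).
\end{itemize}
In the first two regimes $s\asymp rb^2/\sqrt n$.

\begin{proposition}\label{P3}
Assume (T). Let $\pi$ be a uniform random permutation, independent of everything else, and let $k$ range over $1,\dots,m$.
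\begin{itemize}
\item[(i)] There are $\mathcal O$-measurable $c_{n,k}$ such that the $2m$ variables $N_k(\tau)/s-c_{n,k}$ and $N_k(\tau^\pi)/s-c_{n,k}$ converge jointly to independent variables with law $\mathcal L$. In the normal regime $c_{n,k}=0$. In the other regimes $N_k(\tau)/s-c_{n,k}=T_k(\tau)/s-\kappa_n+o_p(1)$, with constants $\kappa_n=o(\sqrt n)$.
\item[(ii)] In the critical regime, and in the stable regime with $\alpha>1$, $c_{n,k}\topr-\int x\,\mathcal L(dx)$. In the stable regime, for every $\alpha$, $N_k(\tau)=o_p(rb^2/\sqrt n)$.
\item[(iii)] Both $N_0(\tau)/(rb^2)$ and its reciprocal are $O_p(1)$. If $r\to\infty$, then $N_0(\tau)/(n\sigma^2)\topr1$.
\end{itemize}
\end{proposition}

\begin{proof}
We apply Proposition \ref{P2}, conditionally on $\pi$, to the $2m$ sets $\{\{t,t-k\}:k<t\le n\}$ and $\{\{\pi(t),\pi(t-k)\}:k<t\le n\}$. Their pairwise intersections have bounded expected size, so they have size at most $\sqrt n$ with probability tending to one. Any $o_p$ approximation for the original sample also holds for the permuted sample, which has the same law.

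\emph{Step 1: the normal regime.} The kernel $(x-\mu)(y-\mu)/s$ has $nE\zeta^2=1$ and $E\zeta\zeta'=0$. By (\ref{F1}), $|\zeta|\le C\sqrt n/r\to0$. So Proposition \ref{P2}(b) applies with $\Psi(t)=-t^2/2$. Since $N_k$ is unchanged when a constant is added to all coordinates, $N_k(X)=T_k(X-\mu)+O_p(\sigma^2)$. It remains to replace $X$ by $\tau$.

Let $N_k(x,y)$ be the bilinear form obtained by writing $y_{t-k}$ for $x_{t-k}$ in $N_k(x)$. For fixed $x,y$ we claim that
\begin{equation}\label{bil}
E|N_k(x^\pi,y^\pi)|\le C\|x\|\|y\|/\sqrt n .
\end{equation}
We may assume $\sum x_t=\sum y_t=0$. Each of the two sums in the mean correction then reduces to $k$ terms, so the correction is at most $k\|x\|\|y\|/(n-k)$. Next expand $E(\sum_tx_{\pi(t)}y_{\pi(t-k)})^2$. At most $3n$ terms have overlapping indices, and each is bounded by $\|x\|^2\|y\|^2/\{n(n-1)\}$. By inclusion and exclusion, every other term equals
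\[
\frac{\|x\|^2\|y\|^2+2\langle x,y\rangle^2-6\sum_tx_t^2y_t^2}{n(n-1)(n-2)(n-3)} .
\]
This proves (\ref{bil}). By (\ref{F1}) and (\ref{F2}), $\|\tau-X\|^2=O_p(\sqrt r\,b^2)$ and $\|X\|^2+\|\tau\|^2=O_p(rb^2)$. Applying (\ref{bil}) given $\mathcal O$,
\[
N_k(\tau)-N_k(X)=N_k(\tau-X,\tau)+N_k(X,\tau-X)=O_p(r^{3/4}b^2/\sqrt n)=o_p(s).
\]

\emph{Step 2: tails of products.} Steps 2 to 4 concern the critical and stable regimes. Let $\nu_n=nP(X_1X_2/s\in\cdot)$. By (A) and (\ref{F1}),
\[
P(|X_1X_2|>y)\le Cy^{-\alpha}E\{|X_1|^\alpha;\ |X_1|>y/(Cb)\}\le Cy^{-\alpha}\log^+(Cb^2/y).
\]
We have $b^2/s\asymp1$ in the critical regime and $b^2/s=(e^\Lambda/\Lambda)^{1/\alpha}$ in the stable regime. In both,
\begin{equation}\label{dom}
\nu_n(\{z:|z|>x\})\le Cx^{-\alpha}\{1+\log^+(1/x)\},\qquad x>0.
\end{equation}

We show that the two tail functions of $\nu_n$ converge to those of $\nu$. In the critical regime, the measures $\sqrt n\,P(X_1/\sqrt s\in\cdot)$ have uniformly bounded supports and converge weakly to $\Pi_*$ outside each interval $(-\epsilon,\epsilon)$. On these supports a set $\{|xy|>z\}$ stays away from the axes, which gives the claim. The density bound in (A) and $\mu=o(\sigma)$ also give
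\begin{equation}\label{v}
\sqrt n\,\sigma^2/s\to v\quad\text{in the critical regime.}
\end{equation}
In the stable regime fix $x>0$ and put $y=xs$. Then $y/q^U\to\infty$ and $\alpha\log\{(q^U)^2/y\}\sim\Lambda$. Hence
\begin{align*}
P(X_1>0,\ X_1X_2>y)&=\int_{y/q^U}^{q^U}\{P(Z>y/z)-P(Z>q^U)\}f(z)\,dz\\
&=\{c_++o(1)\}y^{-\alpha}\int_{y/q^U}^{q^U}z^\alpha f(z)\,dz+O(y^{-\alpha})\sim c_+^2y^{-\alpha}\Lambda,
\end{align*}
where the last step is an integration by parts. The other sign combinations give the factors $c_-^2$, $c_+c_-$ and $c_+c_-$ in the same way. As $ny^{-\alpha}\Lambda=x^{-\alpha}$, this yields (\ref{nu}).

\emph{Step 3: convergence of the sums.} Fix $\gamma$ with $\alpha/2<\gamma<\min(1,\alpha)$. Since $(b/s)^\alpha$ equals $1/r$ in the critical regime and $1/(r\Lambda)$ in the stable regime,
\begin{equation}\label{key}
r(b/s)^{2\gamma}\to0 .
\end{equation}
For $R>1$ let $g_{ij}=(X_iX_j/s)I(|X_iX_j|\le Rs)$ and $\zeta_{\{i,j\}}=g_{ij}-Eg_{12}$. Conditioning on $X_1$ shows that $(E|g_{12}|)^2\le E|g_{12}g_{13}|$. Therefore
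\[
nE|\zeta\zeta'|\le4nE|g_{12}g_{13}|\le4nR^{2-2\gamma}s^{-2\gamma}E|X_1|^{2\gamma}(E|Z|^\gamma)^2\le C_R\,r(b/s)^{2\gamma}\to0,
\]
and also $n(E|g_{12}|)^2\to0$. With Step 2 and (\ref{dom}), Proposition \ref{P2}(a) applies, and
\[
\Psi(t)=\int_{|x|\le R}(e^{itx}-1-itx)\,\nu(dx).
\]
The probability that truncation at $R$ alters any of the $2m$ sums is at most $CR^{-\alpha}$. Moreover $\int_{1<|x|\le R}x\,d\nu_n\to\int_{1<|x|\le R}x\,d\nu$. Put $\kappa_n=\int_{|x|\le1}x\,d\nu_n$. Letting $n\to\infty$ and then $R\to\infty$, we find that the variables $T_k(X)/s-\kappa_n$ and $T_k(X^\pi)/s-\kappa_n$ converge jointly to independent variables with law $\mathcal L_\nu$. Also $|\kappa_n|\le ns^{-\gamma}(E|Z|^\gamma)^2=o(\sqrt n)$.

By subadditivity of $x\mapsto x^\gamma$, (\ref{F2}) and (\ref{key}),
\[
E\big(|T_k(\tau)-T_k(X)|^\gamma\mid\mathcal O\big)\le\frac2{n-1}\sum_t|\tau_t-X_t|^\gamma\sum_t|Z_t|^\gamma=O_p(\sqrt r\,b^\gamma)=o_p(s^\gamma).
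\]
Let $\Sigma=\sum_t\tau_t$. Each sum in the mean correction equals $\Sigma+O_p(1)$, and $\Sigma/n=O_p(b)=o_p(s)$. So $N_k(\tau)=T_k(\tau)-\Sigma^2/(n-k)+o_p(s)$. This proves (i) with
\[
c_{n,k}=\kappa_n-\frac{\Sigma^2}{(n-k)s}.
\]

\emph{Step 4: the centering.} By (\ref{F1}) and (\ref{F2}), $\Sigma=n\mu+O_p(\sqrt n\,\sigma)$. Since $\int x\,d\nu_n=n\mu^2/s$,
\[
c_{n,k}=-\int_{|x|>1}x\,d\nu_n+B_n/s,\qquad B_n=O_p(\mu^2+\sqrt n\,|\mu|\sigma+\sigma^2)=o_p(rb^2/\sqrt n).
\]
In the critical regime $B_n=o_p(s)$, and the $\nu_n$ have uniformly bounded supports. In the stable regime with $\alpha>1$, we have $\mu=O(1)$ and $\sqrt n\,\sigma\le Cn^{1/\alpha}$, so $B_n=O_p(n^{1/\alpha})=o_p(s)$, and (\ref{dom}) gives uniform integrability. In both situations $c_{n,k}\topr-\int_{|x|>1}x\,d\nu=-\int x\,\mathcal L(dx)$.

In the stable regime with arbitrary $\alpha$, $\nu_n$ is supported in $|x|\le Cb^2/s$, and $\int_{|x|>1}|x|^\gamma d\nu_n\le C$. Therefore
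\[
s\Big(1+\int_{|x|>1}|x|\,d\nu_n\Big)\le Cs(b^2/s)^{1-\gamma}=Cb^2(\Lambda e^{-\Lambda})^{\gamma/\alpha}=o(b^2e^{-\Lambda/2})=o(rb^2/\sqrt n).
\]
With (i) and the bound on $B_n$, this completes (ii).

\emph{Step 5: the denominator.} The variable $\sum_t(X_t-\mu)^2/(n\sigma^2)$ has mean one and variance $O(1/r)$. Its mean correction is $O_p(1/n)$. Also $|N_0(\tau)^{1/2}-N_0(X)^{1/2}|\le\|\tau-X\|=O_p(r^{1/4}b)$. This proves (iii) when $r\to\infty$, and the upper bound in general. For bounded $r$, the lower bound follows from $N_0(\tau)\ge(Z_{(n-u)}-Z_{(\ell+1)})^2/2$ and (\ref{F3}).
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{light}]
By scale invariance and Proposition \ref{P1},
\[
\sqrt n\,\hat\rho_k=\frac{\sqrt n\,N_k(\tau)+o_p(rb^2)}{N_0(\tau)+o_p(rb^2)} .
\]
Now apply Proposition \ref{P3}. In the normal regime we obtain (\ref{clt}). In the critical regime, (\ref{v}) shows that the limit consists of independent centered $\mathcal L_\nu$ variables divided by $v$. This is Theorem \ref{light}(a). In the stable regime the limit is zero.

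If $r/\sqrt n\not\to\infty$, then by (T) some subsequence is in the critical or the stable regime, and (\ref{clt}) fails along it. In every regime $\hat{\pmb\rho}_{(m)}=O_p(n^{-1/2})$. The Durbin--Levinson formula then shows that the partial autocorrelation at lag $k$ is $\hat\rho_k+O_p(1/n)$. This proves Theorem \ref{main}.

Finally, let $\delta_n=n^{-1/\alpha}$ in the stable regime. By Proposition \ref{P1}(ii), $\Delta_n=o_p(s)$, so the limits of Proposition \ref{P3} carry over from $\tau$ to $\tilde\tau$. Passing to $\hat\tau$ multiplies $T_k$ and $N_k$ by $\hat a_0^2=1+O_p(n^{-1/\alpha})$. This does not affect the limits, because $\kappa_n=o(\sqrt n)$. Theorem \ref{light}(b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $\phi_1=0$ and $\hat\phi_1=-\delta$, where $\delta=\delta_n$ solves $\sqrt n\,\omega(\delta)=c$. The residuals are $V_t=Z_t+\delta Z_{t-1}$. The density $f$ is positive and smooth, with bounded derivatives.

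Let $J$ be a bounded open interval whose closure excludes $0$. Take $\ell=\lfloor nP(Z\le\inf J)\rfloor$ and $u=\lfloor nP(Z\ge\sup J)\rfloor$. Let $J_n$ be the interval that cuts off the same two tail probabilities from the law of $V_1$. Its endpoints converge to those of $J$. Define
\[
\psi_n(x)=xI(x\in J_n),\qquad C_n=\mathrm{Cov}\{\psi_n(V_2),\psi_n(V_1)\},\qquad g(y)=\int_Jx\{f(x-y)-f(x)\}\,dx.
\]
We have $|f(x-y)-f(x)|\le C\min(1,|y|)$. Integrating out $Z_2$ and replacing $J_n$ by $J$ in that integral gives
\[
C_n=E\big[g(\delta Z_1)\{\psi_n(V_1)-E\psi_n(V_1)\}\big]+o\{\omega(\delta)\}.
\]
We claim that $J$ can be chosen so that, for large $n$, $C_n$ has constant sign and $|C_n|\ge c_0\omega(\delta)$, with $c_0>0$ independent of $c$.

If $\alpha>1$, dominated convergence gives
\[
C_n/\delta\to g'(0)\int_Jx(x-EZ)f(x)\,dx,\qquad g'(0)=-\int_Jxf'(x)\,dx .
\]
It suffices to choose $J$ so that neither $f'(x)$ nor $x-EZ$ vanishes on it.

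If $\alpha\le1$, then $\delta=o\{\omega(\delta)\}$. Let $R=2+\sup_{x\in J}|x|$. Splitting according to whether $|Z_1|\le R$,
\[
E|g(\delta Z_1)\psi_n(V_1)|\le C\delta+C\omega(\delta)P(\delta|Z_0|>1)=o\{\omega(\delta)\}.
\]
Thus $C_n=-Eg(\delta Z)\int_Jxf(x)\,dx+o\{\omega(\delta)\}$, and the integral is non-zero.

For $\alpha=1$, the expansion $g(y)=g'(0)yI(|y|\le1)+O\{\min(1,y^2)\}$ gives
\[
Eg(\delta Z)=\{g'(0)(c_+-c_-)+o(1)\}\,\delta\log(1/\delta).
\]
Here $c_+\ne c_-$, and we choose $J$ so that $f'$ does not vanish on it. For $\alpha<1$,
\[
\delta^{-\alpha}Eg(\delta Z)\to\int g\,d\Pi=\int_JxG(x)\,dx,\qquad G(x)=\int\{f(x-y)-f(x)\}\,\Pi(dy).
\]
The function $G$ is continuous and is negative at a maximizer of $f$. We choose $J$ so that $G<0$ on it. By (\ref{omega}), the claim holds in each case.

The sequence $\{V_t\}$ is 1-dependent. As for (\ref{F2}), the number of $t$ with $\hat\tau_t\ne\psi_n(V_t)$ has mean at most $C\sqrt n$. With probability tending to one, all $|\hat\tau_t|$ are at most $1+\sup_J|x|$. The averages of $\psi_n(V_t)$ and of $\psi_n(V_t)\psi_n(V_{t-1})$ have variances at most $C/n$. These constants do not depend on $c$. Hence, for some $K$ independent of $c$,
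\[
\liminf_nP\big\{|N_1(\hat\tau)/n-C_n|\le K/\sqrt n\big\}\ge3/4.
\]
For $c>K/c_0$, $\hat\rho_1$ has the sign of $C_n$ on this event. That is incompatible with (\ref{clt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{perm}]
It suffices to prove that $\hat P$ is asymptotically uniform along every sequence $(\ell,u)$ in one of the three regimes. Put
\[
R(x)=s^{-1}\Big\{\sum_{k=1}^mw_{n,k}N_k(x)^2\Big\}^{1/2}.
\]
Let $P^*$ denote probability over the uniform permutation $\pi$ alone. As $N_0$ is permutation invariant, $\hat P=P^*\{R(\tilde\tau^\pi)\ge R(\tilde\tau)\}$ with probability tending to one. Proposition \ref{P1} gives, in each regime,
\[
\epsilon_n:=\max_\pi|R(\tilde\tau^\pi)-R(\tau^\pi)|\le C\Delta_n/s\topr0 .
\]
Given $\mathcal O$, the vectors $\tau$ and $\tau^\pi$ are i.i.d. So, for an independent uniform variable $U_0$ on $[0,1]$,
\[
P_0=P^*\{R(\tau^\pi)>R(\tau)\}+U_0P^*\{R(\tau^\pi)=R(\tau)\}
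\]
is exactly uniform. Moreover $|\hat P-P_0|\le P^*\{|R(\tau^\pi)-R(\tau)|\le2\epsilon_n\}$ with probability tending to one. It remains to show that
\begin{equation}\label{anti}
\lim_{\eta\to0}\limsup_nP\{|R(\tau^\pi)-R(\tau)|\le\eta\}=0.
\end{equation}

By Proposition \ref{P3}(i), $R(\tau)=\|V+\mathbf c_n\|$ and $R(\tau^\pi)=\|V'+\mathbf c_n\|$. Here $\mathbf c_n$ is $\mathcal O$-measurable, $V$ and $V'$ are i.i.d.\ given $\mathcal O$, and $(V,V')$ converges in law to $\mathcal M\otimes\mathcal M$. The law $\mathcal M$ is a product of rescaled copies of $\mathcal L$. It has a density. This is clear in the normal and stable regimes. In the critical regime it holds because an infinitely divisible law with an infinite, absolutely continuous L\'evy measure has a density (Sato 1999, Theorem 27.7).

Following Hoeffding (1952), for bounded continuous $g$ with $\int g\,d\mathcal M=0$,
\[
E\big[E\{g(V)\mid\mathcal O\}^2\big]=E\{g(V)g(V')\}\to0.
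\]
Hence the conditional law of $V$ converges weakly in probability to $\mathcal M$. Weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao 1962, Theorem 4.2). A shell $\{z:|\,\|z+\mathbf c\|-a|\le\eta\}$ is a difference of two nested convex sets. The upper limit in (\ref{anti}) is therefore at most the supremum, over $\mathbf c$ and $a$, of the $\mathcal M$-measure of such a shell. Inside any fixed ball these shells have Lebesgue measure $O(\eta)$, uniformly in $\mathbf c$ and $a$. Since $\mathcal M$ has a density, (\ref{anti}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
The values $Z_t+\delta_nZ_{t-1}$ are the residuals of an AR(1) model with $\phi_1=0$ and $\hat\phi_1=-\delta_n$. Condition (E) holds, with $\hat a_0=1$. Part (a) follows from Theorem \ref{main}.

For (b), the hypothesis says that $s=o(\delta_nrb^2)$. Also $n=o(rb^2)$. Let $I_t$ indicate that $Z_t$ is not trimmed. By Proposition \ref{P1}(ii), with probability tending to one $e_t=\delta_nI_tZ_{t-1}$ for all $t$. Since $E|Z|<\infty$, we have $\|e\|_1=O_p(n\delta_n)$ and $\|H\|_1=O_p(n)$. The sums $\sum|\tau_te_{t-1}|$ and $\sum|e_te_{t-1}|$ are $O_p(n\delta_n)$, because their terms are bounded by $\delta_n|Z_tZ_{t-2}|$ and $\delta_n^2|Z_{t-1}Z_{t-2}|$. Thus
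\[
N_1(\hat\tau)=N_1(\tau)+\delta_n\sum_{t=2}^nI_t\tau_{t-1}^2+O_p(n\delta_n).
\]
Given $\mathcal O$, the non-negative variable $\|\tau\|^2-\sum_{t\ge2}I_t\tau_{t-1}^2$ has mean at most $Cr\|\tau\|^2/n$. By Proposition \ref{P3}, $N_1(\tau)=O_p(s)$ and $rb^2/\|\tau\|^2=O_p(1)$. Hence $N_1(\hat\tau)/(\delta_nrb^2)$ is bounded away from zero in probability.

For a uniform $\pi$ and $1\le k\le m$, the mean of $|N_k(\hat\tau^\pi)-N_k(\tau^\pi)|$ over $\pi$ is at most $C\|e\|_1\|H\|_1/n=O_p(n\delta_n)$. So $N_k(\hat\tau^\pi)=O_p(s+n\delta_n)=o_p(\delta_nrb^2)$. It follows that $E\hat P=P\{Q(\hat\tau^\pi)\ge Q(\hat\tau)\}\to0$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

{\sc Andrews, B., Calder, M. and Davis, R. A.} (2009) Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\em Ann. Statist.}, 37, 1946--1982.

{\sc Berkes, I., Horv\'ath, L. and Schauer, J.} (2011) Asymptotics of trimmed CUSUM statistics. {\em Bernoulli}, 17, 1344--1367.

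{\sc Bouhaddioui, C. and Ghoudi, K.} (2012) Empirical processes for infinite variance autoregressive models. {\em J. Multivariate Anal.}, 107, 319--335.

{\sc Chakrabarty, A. and Samorodnitsky, G.} (2012) Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\em Stoch. Models}, 28, 109--143.

{\sc Cui, Y., Wu, R. and Fisher, T. J.} (2012) Diagnostic tests for non-causal time series with infinite variance. arXiv:1209.4013.

{\sc Davis, R. A. and Resnick, S.} (1986) Limit theory for the sample covariance and correlation functions of moving averages. {\em Ann. Statist.}, 14, 533--558.

{\sc Fisher, T. J. and Gallagher, C. M.} (2012) New weighted portmanteau statistics for time series goodness of fit testing. {\em J. Amer. Statist. Assoc.}, 107, 777--787.

{\sc Fries, S. and Zako\"ian, J.-M.} (2019) Mixed causal-noncausal AR processes and the modelling of explosive bubbles. {\em Econometric Theory}, 35, 1234--1270.

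{\sc Gourieroux, C. and Jasiak, J.} (2023) Generalized covariance estimator. {\em J. Bus. Econom. Statist.}, 41, 1315--1327.

{\sc Haeusler, E., Mason, D. M. and Turova, T. S.} (2000) A study of serial ranks via random graphs. {\em Bernoulli}, 6, 541--570.

{\sc Hill, J. B. and Aguilar, M.} (2013) Moment condition tests for heavy tailed time series. {\em J. Econometrics}, 172, 255--274.

{\sc Hoeffding, W.} (1952) The large-sample power of tests based on permutations of observations. {\em Ann. Math. Statist.}, 23, 169--192.

{\sc Jasiak, J. and Manafi Neyazi, A.} (2023) GCov-based portmanteau test. arXiv:2312.05373.

{\sc Lee, S. and Ng, C. T.} (2010) Trimmed portmanteau test for linear processes with infinite variance. {\em J. Multivariate Anal.}, 101, 984--998.

{\sc Lin, J.-W. and McLeod, A. I.} (2008) Portmanteau tests for ARMA models with infinite variance. {\em J. Time Ser. Anal.}, 29, 600--617.

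{\sc Ljung, G. M. and Box, G. E. P.} (1978) On a measure of lack of fit in time series models. {\em Biometrika}, 65, 297--303.

{\sc Nyholm, J.} (2017) Residual-based diagnostic tests for noninvertible ARMA models. MPRA Paper 81033.

{\sc Ranga Rao, R.} (1962) Relations between weak and uniform convergence of measures with applications. {\em Ann. Math. Statist.}, 33, 659--680.

{\sc Sato, K.} (1999) {\em L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

{\sc Tikhomirov, A. N.} (1980) On the convergence rate in the central limit theorem for weakly dependent random variables. {\em Theory Probab. Appl.}, 25, 790--809.

{\sc Wald, A. and Wolfowitz, J.} (1943) An exact test for randomness in the non-parametric case based on serial correlation. {\em Ann. Math. Statist.}, 14, 378--388.

{\sc Wu, R. and Cui, Y.} (2018) Least tail-trimmed absolute deviation estimation for autoregressions with infinite/finite variance. {\em Electron. J. Stat.}, 12, 941--959.

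\endgroup
\end{document}
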